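# Taking the Logarithm of the Exponentially Weighted Signature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the logarithm of the exponentially weighted signature (EWS), the constant Lie-valued velocity that reproduces the EWS of a path over the same clock time, and ask when this series converges. The ordinary log-signature always has a positive radius of convergence and is entire only for exceptional paths. We show that the generator can overturn either fact. For a damped generator, the logarithm decays factorially for every path, which gives a log-ODE method that converges at any step size, uniformly in the length of the path. For a controllable generator with an undamped rotation or an undamped Jordan block, the radius is zero for almost every sampled path. For a single rotation block with any irrational angle, we classify all paths of bounded variation. Up to conjugacy, the radius is infinite for straight lines, positive and finite for pure tones, and zero for everything else.

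## 1 Introduction

The log-ODE method replaces a stretch of a path by one constant velocity, its log-signature, and so lets a continuous-time model cross many observations in one step (Morrill et al., 2021; Walker et al., 2024). The step is limited by a convergence problem. The signature decays factorially with depth, but its logarithm generally has a finite radius of convergence. Lyons & Sidorova (2006) conjectured that straight lines are the only exception.

The exponentially weighted signature (EWS) of Bloch et al. (2026) weights each increment by the exponential of a matrix generator, which may damp, rotate or contain Jordan blocks. Its authors propose a log-ODE method for it as future work. Such a method needs a logarithm adapted to the generator, one that returns the lifted increment when the path is straight. We ask for which generators, and which paths, this logarithm converges.

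Among generators without expanding eigenvalues, the answer depends on the undamped modes. If there are none, the Lyons–Sidorova obstruction disappears and every path has an entire logarithm. If the undamped modes are at rest, the radius is positive and can be finite. If they move, by rotation or by shear, the series typically converges nowhere.

**Contributions**

1. The three regimes are established (Theorem 1). In the damped regime, the logarithm has an explicit formula and a factorial bound, giving a log-ODE method without a step-size condition (Corollary 1).
2. For an undamped rotation block, all paths of bounded variation are classified by whether the radius is zero, finite or infinite (Theorem 2). No Diophantine condition on the angle is needed, and none restores convergence.
3. For a nilpotent generator and a path with non-zero increment in a sheared mode, a positive radius already forces conjugacy to a line (Theorem 3). The two classifications give an explicit divergence test for sampled paths (Corollary 2).

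**Related work** For the zero generator, Lyons & Sidorova (2006) proved their conjecture for monotone and for generic piecewise linear paths. Boedihardjo et al. (2025) observed that it must be stated up to conjugacy and derived integral identities from an infinite radius. Our Lemma 3 extends their first-order identity. Boguslavskaya (2026) treats entire log-signatures of general paths of bounded variation. We borrow the use of matrix developments from these works. They assume an infinite radius, which makes developments of every size available. We assume only a positive radius, so the main task is to obtain the identities from arbitrarily small developments.

For diagonal rotations, the formal logarithm and its normal form belong to the extended word series of Murua & Sanz-Serna (2017), which are closely related to Écalle's moulds. Chirvasitu et al. (2024) study singularities of the exponential of a semidirect product. Our damped case combines the signature of an infinite past (Abi Jaber & Sotnikov, 2025) with the classical linearisation of a contraction. That idea, and the idea that accumulating resonances cause divergence, go back to Koenigs and Poincaré (see Arnold, 1988). We know of no earlier convergence result for the logarithm of the EWS with a non-zero generator.

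**Background** Let $W=\mathbb R^m$, with projective norms on its tensor powers. We write products in $T((W))$ by juxtaposition and $a^{(n)}$ for depth $n$ of $a$. The norm $\|a\|_\rho=\sum_n\rho^n\|a^{(n)}\|$ is submultiplicative. The *radius* of $a$ is the supremum of the $\rho\ge0$ for which it is finite. Whether the radius is zero, finite or infinite does not depend on the norm on $W$. Paths are continuous and of bounded variation. Their signatures form a group $\mathcal S$, and depth $n$ of the signature of a path of length $\kappa$ has norm at most $\kappa^n/n!$.

Fix a generator $A\in\mathbb R^{m\times m}$, a lift $B\in\mathbb R^{m\times d}$, a path $X\colon[0,T]\to\mathbb R^d$ and a clock $\theta$ with $r=\theta_T-\theta_0>0$. The EWS $S$ is the signature of the re-weighted path $u\mapsto\int_0^ue^{-(\theta_T-\theta_v)A}B\,dX_v$. Let $D^r_A$ be the automorphism of $T((W))$ extending $e^{-rA}$, and $\Lambda_A$ the derivation extending $A$. Bloch et al. (2026) show that $dS=-\Lambda_AS\,d\theta+S\,(B\,dX)$, and that consecutive intervals combine by
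$$(r_1,S_1)\star(r_2,S_2)=\big(r_1+r_2,\;D_A^{r_2}(S_1)\,S_2\big).$$
The pair $(A,B)$ is *controllable* if $\ell B\neq0$ for every complex left eigenvector $\ell$ of $A$.

## 2 The Logarithm of the EWS

We assume throughout that no sum of eigenvalues of $rA$, with repetitions allowed, lies in $2\pi i\mathbb Z\setminus\{0\}$. This excludes at most countably many $r$. It is automatic in parts (i) and (ii) of Theorem 1.

**Definition 1 (Log-EWS).** The logarithm of $(r,S)$ is the series $\xi$ with $\xi^{(0)}=0$ for which the solution of
$$\dot U_v=-r\Lambda_AU_v+U_v\,\xi,\qquad U_0=1,\tag{1}$$
satisfies $U_1=S$. We write $R$ for the radius of $\xi$. The pair $(r,S)$ is a *line* if $\xi\in W$.

For $A=0$ this is the log-signature. If $X$ and $\theta$ are linear, then $\xi=B(X_T-X_0)$.

**Definition 2 (Conjugacy).** The conjugates of $(r,S)$ are the pairs $(0,y)^{-1}\star(r,S)\star(0,y)=\big(r,\,D_A^r(y)^{-1}Sy\big)$ with $y\in\mathcal S$.

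**Proposition 1 (Basic properties – Appendix B.1).**

(i) Every series $S$ with $S^{(0)}=1$ has a unique logarithm. It is a Lie series if $S$ is group-like.

(ii) For any $y$ with $y^{(0)}=1$, the logarithm of $\big(r,D_A^r(y)^{-1}Sy\big)$ is $y^{-1}\xi y+r\,y^{-1}\Lambda_Ay$. In particular, conjugate pairs have the same radius.

(iii) If $Q\colon W\to W'$ is a linear surjection with $QA=A'Q$, then $Q\xi$ is the logarithm of $(r,QS)$ for the generator $A'$. Its radius is at least $R/\|Q\|$.

**Theorem 1 (Trichotomy – Appendices B.2 and F).** Let the eigenvalues of $A$ have non-negative real part. Let $W_0$ be the sum of the generalised eigenspaces of those on the imaginary axis.

(i) If $W_0=0$, then $R=\infty$ for every path and clock. More precisely, choose a norm with $\|e^{-uA}\|\le e^{-\mu u}$ for $u\ge0$ and some $\mu>0$. Let $\kappa$ be the length of the re-weighted path divided by $1-e^{-\mu r}$. Then
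$$\|\xi^{(n)}\|\le r\|A\|\,\kappa\,\frac{(2\kappa)^{n-1}}{(n-1)!}.\tag{2}$$

(ii) If $W_0\ne0$ and $AW_0=0$, then $R>0$ for every path and clock. If also $m\ge2$ and $(A,B)$ is controllable, some path has $R<\infty$ under the time clock.

(iii) Let $AW_0\neq0$ and let $(A,B)$ be controllable. Under the time clock, $R=0$ for Lebesgue-almost every piecewise linear path on any fixed grid with at least two intervals.

Part (i) comes from the formula
$$\xi=r\,P^{-1}\Lambda_AP,\qquad P=\cdots D_A^{2r}(S)\,D_A^{r}(S)\,S.\tag{3}$$
Here $P$ is the EWS of the input repeated periodically into the infinite past. Damping gives that past a finite re-weighted length. Every pair is therefore conjugate to $(r,1)$, the line of zero velocity.

### 2.1 The log-ODE method

Given a partition of $[0,T]$ with positive clock increments, the method of degree $n$ solves the equation in (1) on each interval in turn. It starts from the current state and uses that interval's logarithm truncated at depth $n$. Write $S^{[n]}$ for its final state.

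**Corollary 1 (No step-size condition – Appendix B.3).** Suppose that $\|e^{-uA}\|\le e^{-\mu u}$ for $u\ge0$, with $\mu>0$, and that $X$ has length at most $L(\theta_v-\theta_u)$ on every $[u,v]$. Put $\kappa=L\|B\|/\mu$ and $\gamma=\|A\|/(2\mu)$. Then, for every horizon and every partition,
$$\sum_{k\ge0}\big\|(S-S^{[n]})^{(k)}\big\|\le\gamma\,e^{\gamma(e^{2\kappa}-1)}\sum_{k>n}\frac{(2\kappa)^k}{k!}.$$

These are the hypotheses under which Bloch et al. (2026) bound the EWS itself. The variation clock satisfies the second with $L=1$.

## 3 Undamped generators

Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ be multiplication by $i\omega$ with $\omega\ne0$. The standing assumption says that $r\omega/2\pi$ is irrational. A *tone* is the pair $(r,S)$ of a path with velocity $v\,e^{2\pi iku/r}$ on $[0,r]$, under the time clock and the identity lift, where $v\neq0$ and $k\in\mathbb Z\setminus\{0\}$.

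**Theorem 2 (Rotation – Appendix E).** For this generator and every $S\in\mathcal S$:

(i) $R=\infty$ if and only if $(r,S)$ is conjugate to a line;

(ii) $0<R<\infty$ if and only if $(r,S)$ is conjugate to a tone;

(iii) $R=0$ in every other case.

For a general generator, a *rotating mode* is a non-zero complex covector with $\ell A=i\omega\ell$ for a real $\omega\neq0$. A *sheared mode* is a non-zero real covector with $\ell A=0$ and $\ell=\ell'A$ for some $\ell'$. A mode of one of these kinds exists exactly when $AW_0\ne0$.

**Theorem 3 (Jordan blocks – Appendix D).** Let $A$ be nilpotent, and let $\ell B(X_T-X_0)\neq0$ for some sheared mode $\ell$. Then $R=\infty$ if $(r,S)$ is conjugate to a line, and $R=0$ otherwise.

**Corollary 2 (Sampled paths – Appendix F).** Let $A$ be any generator, and let $\ell$ be a rotating mode, or a sheared mode with $\ell B(X_T-X_0)\ne0$. Let $X$ and $\theta$ be linear between observations, with $\Delta\theta_j>0$. If the numbers $\ell B\,\Delta X_j/\Delta\theta_j$ are non-zero and not all equal, then $R=0$.

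Two intervals suffice, and scaling down the input does not help.

Both theorems come from one mechanism. A convergent logarithm embeds the update over one interval in a flow. A one-form that turns a non-zero whole number of times along this flow must integrate to zero along the path. For $A=0$, such forms can be evaluated only if $R$ is large enough. A moving mode supplies them for every $R>0$. For a rotation, a high power of the rotating coordinate nearly closes up, and a small development corrects the remaining angle. For a Jordan block, a development of norm $\varepsilon$ has an eigenvalue of order $\varepsilon^{2/3}$, so a high tensor power completes a turn while its norm is still small.

## 4 Conclusions

The undamped part of the generator decides how the logarithm of the EWS converges. Any amount of damping in every mode makes it entire for all paths, and lets the log-ODE method converge by raising its degree at a fixed step. One undamped rotation or Jordan block makes it diverge for almost all sampled paths. The ordinary log-signature lies between these two cases. Appendix A states what remains open.

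---

Appendix A lists the limitations. Appendix B constructs the logarithm and proves the convergence results. Appendix C develops the tools for divergence, which Appendices D and E apply to Jordan blocks and rotations. Appendix F deduces the statements about sampled paths. In the proofs we replace $A$ by $rA$, so that $r=1$, and write $\Lambda=\Lambda_A$ and $D=D_A^1$. The exception is Appendix B.3, which involves several intervals.

## A Limitations

Theorem 1 does not cover generators with expanding eigenvalues, although Corollary 2 applies to them. Theorem 3 leaves open the paths whose increment vanishes in every sheared mode. For several rotation blocks, Theorem 2 gives a necessary condition in each plane, and we do not claim that these conditions together suffice. The constants in Corollary 1 deteriorate rapidly as the damping vanishes. Finally, $R=0$ is a statement about growth in depth: at any fixed depth, the truncated logarithm is finite and reproduces the truncated EWS exactly.

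## B The logarithm and its convergence

### B.1 Proof of Proposition 1

Put $E_v=e^{v\Lambda}$, $G=E_1S$ and $Y_v=E_vU_v$. Then (1) and the condition $U_1=S$ become
$$\dot Y_v=Y_v\,(E_v\xi),\qquad Y_0=1,\qquad Y_1=G.\tag{4}$$

(i) Depth $n$ of $Y_1$ equals $\int_0^1e^{v\Lambda}dv\;\xi^{(n)}$ plus terms in $\xi^{(1)},\dots,\xi^{(n-1)}$. The operator $\int_0^1e^{v\Lambda}dv$ has eigenvalues $\int_0^1e^{v\sigma}dv$, where $\sigma$ is a sum of $n$ eigenvalues of $A$. These are non-zero by assumption, so $\xi$ is determined recursively.

Suppose that $G$ is group-like and that $\xi$ is Lie below depth $n$. Solving the differential equation in (4) with $\xi$ truncated at depth $n-1$ gives a group-like $Y_1'$ that agrees with $G$ below depth $n$. Hence $(G-Y_1')^{(n)}=\int_0^1e^{v\Lambda}dv\;\xi^{(n)}$ is a Lie element. The operator is invertible and preserves Lie elements, so $\xi^{(n)}$ is one too.

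(ii) By the Leibniz rule, $D_A^{v}(y)^{-1}U_v\,y$ solves (1) with velocity $y^{-1}\xi y+y^{-1}\Lambda y$. For $y\in\mathcal S$, the series $y$, $y^{-1}$ and $\Lambda y$ have infinite radius.

(iii) Apply $Q$ to (1). The eigenvalues of $A'$ are among those of $A$, so uniqueness holds for $A'$. ∎

### B.2 Convergence in Theorem 1

*Part (i).* Concatenate the images of the re-weighted path under $e^{-jA}$, in the order $j=\dots,2,1,0$. The result has length at most $\kappa$. Its signature $P$ satisfies $D(P)S=P$, that is, $S=D(P)^{-1}\,1\,P$. Proposition 1(ii) gives (3). Depth $k$ of $P^{\pm1}$ has norm at most $\kappa^k/k!$, and $\Lambda$ has norm at most $k\|A\|$ there. Thus
$$\|\xi^{(n)}\|\le\|A\|\kappa^n\sum_{k=1}^n\frac{1}{(n-k)!\,(k-1)!}=\|A\|\kappa\,\frac{(2\kappa)^{n-1}}{(n-1)!}.$$

*Positivity in part (ii).* Split $W=W_0\oplus W_+$ into invariant subspaces. Use the sum of a norm on $W_0$ and a norm on $W_+$ with $\|e^{-A}|_{W_+}\|\le q<1$. Let $Q$ project onto $W_0$ and put $\bar S=QS$. Both $D$ and $Q$ are contractions, and $D^j-Q$ has norm at most $nq^j$ at depth $n$.

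Choose $C>1$ with $C^2q<1$, and then $\rho>0$ with $\|S^{\pm1}\|_\rho\le C$. For $P_j=\bar S^{-j}D^{j-1}(S)\cdots D(S)S$ we have
$$P_{j+1}-P_j=\bar S^{-j-1}\,(D^jS-\bar S)\,D^{j-1}(S)\cdots S,$$
$$\|P_{j+1}-P_j\|_\rho\le C^{2j+1}q^j\sum_nn\rho^n\|S^{(n)}\|.$$
So $P_j$ converges to a series $P$ of positive radius. Passing to the limit in $D(P_j)S=\bar SP_{j+1}$ gives $S=D(P)^{-1}\bar SP$.

Since $\Lambda$ vanishes on $T((W_0))$, the logarithm of $(1,\bar S)$ is the ordinary $\log\bar S$. Therefore $\xi=P^{-1}(\log\bar S)P+P^{-1}\Lambda P$. Every factor has positive radius, because $\|P-1\|_\rho$ and $\|\bar S-1\|_\rho$ are less than one for small $\rho$. ∎

### B.3 Proof of Corollary 1

On an interval with clock increment $r$, the re-weighted path has length at most $L\|B\|\int_0^re^{-\mu u}du=\kappa(1-e^{-\mu r})$. By (2), the velocity per unit of clock time, $\eta=\xi/r$, satisfies
$$\|\eta^{(k)}\|\le b_k:=k\mu\gamma\,(2\kappa)^k/k!.$$
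In clock time, let $U$ solve $\dot U=-\Lambda_AU+U\eta$ from $1$, with $\eta$ piecewise constant. By the rule for $\star$, it equals the EWS at the partition points. The error $V$ of the method solves
$$\dot V=-\Lambda_AV+V\eta^{\le n}+U\eta^{>n},\qquad V_0=0.$$
Let $p(z)=\sum_k p_kz^k=\exp\sum_{k\ge1}b_kz^k/(k\mu)$, so that $k\mu\,p_k=\sum_jb_jp_{k-j}$. Define $\tilde p$ in the same way from $b_1,\dots,b_n$ alone.

At depth $k$ we have $\|e^{-u\Lambda_A}\|\le e^{-k\mu u}$. Variation of constants and induction on $k$ give $\|U^{(k)}\|\le p_k$ at all times, and then
$$\|V^{(k)}\|\le\frac1{k\mu}\Big(\sum_{j\le n}b_j(p_{k-j}-\tilde p_{k-j})+\sum_{j>n}b_jp_{k-j}\Big)=p_k-\tilde p_k.$$
The total error is at most $p(1)-\tilde p(1)\le p(1)\sum_{k>n}b_k/(k\mu)$, which is the stated bound. ∎

## C Tools for divergence

### C.1 The periodic extension

Define linear operators on $T((W))$ by
$$\Phi a=G\,(E_1a),\qquad\mathcal Ka=\Lambda a+\xi a.$$
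By (4), $\frac{d}{dv}Y_v(E_va)=Y_v(E_v\mathcal Ka)$. Hence $e^{v\mathcal K}a=Y_v(E_va)$ on every truncation, and the logarithm is characterised by $e^{\mathcal K}=\Phi$.

Let $Z\colon[0,1]\to W$ be a Lipschitz path from $0$ with signature $G$, and let $G_u$ be its signature over $[0,u]$. Extend both to $\mathbb R$ by $Z_{u+1}=Z_1+e^AZ_u$ and $G_{u+1}=\Phi G_u$. Then $dG_u=G_u\,dZ_u$ everywhere. We call $Z$ *taut* if $u\mapsto G_u$ is injective on $\mathbb R$.

We use one deep result (Hambly & Lyons, 2010; Boedihardjo et al., 2016, Theorem 4.1). Let the distance between $g,g'\in\mathcal S$ be the least length of a path with signature $g^{-1}g'$. Then this minimum is attained, and $\mathcal S$ is an $\mathbb R$-tree. A locally injective path in such a tree is injective. In particular, $Z$ is taut whenever its extension is locally injective. The next lemma is the usual alternative between a fixed point and an axis.

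**Lemma 1.** Every pair is conjugate either to $(1,1)$ or to a pair that admits a taut path.

*Proof.* The map $\Phi$ is a bi-Lipschitz homeomorphism of $\mathcal S$. Conjugating by $y$ replaces it by $g\mapsto y^{-1}\Phi(yg)$, and replaces $G$ by $y^{-1}\Phi y$. A fixed point therefore gives the first alternative.

Suppose there is none. Let $J$ be the arc $[1,\Phi1]$. The map $\Phi$ followed by nearest-point projection onto $J$ has a fixed point $x\in J$. Every arc from $J$ to $\Phi x$ passes through $x$. In particular $x\in[\Phi1,\Phi x]=\Phi[1,x]$, so $x=\Phi y$ with $y\in J$, and then $\Phi y\in[y,\Phi^2y]$.

Consecutive arcs $\Phi^j[y,\Phi y]$ thus meet only at their common endpoint, and their concatenation is injective. After conjugating by $y$, a shortest path with signature $y^{-1}\Phi y$, run at constant speed, is taut. ∎

### C.2 Eigenfunctions

In this subsection $R>0$, and $R_0=e^{-\|A\|}R$.

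A *functional* $f$ is a sequence of complex-valued linear forms $f^{(n)}$ on $W^{\otimes n}$. Its *size* is $|f|_*=\limsup_n\|f^{(n)}\|^{1/n}$. We multiply functionals by the shuffle product. Counting shuffles gives $|fh|_*\le|f|_*+|h|_*$. Functionals of finite size can be evaluated on $\mathcal S$, and $(fh)(g)=f(g)h(g)$ there. A *polynomial* is a functional of finite depth. Polynomials have size zero and separate points. The constant $1$ is $a\mapsto a^{(0)}$.

For $|f|_*<R$, put $\mathcal K^*f=f\circ\mathcal K$. The transposes of $\Lambda$ and of left multiplication by a Lie element are derivations of the shuffle product. Summing over the depths of $\xi$ gives
$$\mathcal K^*(fh)=(\mathcal K^*f)h+f\,\mathcal K^*h\qquad\text{if }|f|_*+|h|_*<R.$$
An *eigenfunction* is a functional with $|f|_*<R_0$ and $\mathcal K^*f=\lambda f$. It is *winding* if $\lambda\in2\pi i\mathbb Z\setminus\{0\}$. Eigenvalues add under products, provided that the sizes sum to less than $R_0$. Since $\xi$ is real, $\bar f$ is an eigenfunction with eigenvalue $\bar\lambda$.

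**Lemma 2.**

(i) An eigenfunction satisfies $f(\Phi g)=e^{\lambda}f(g)$ for all $g\in\mathcal S$.

(ii) Let $M$ be a linear map from $W$ to complex square matrices, extended multiplicatively, with $\|M\|<R_0$ in some operator norm. Let the matrix $H$ satisfy $[H,M(v)]=M(Av)$. If $\psi\,(H+M(\xi))=\lambda\psi$ and $Hx=\lambda'x$, then $f(a)=\psi M(a)x$ is an eigenfunction with eigenvalue $\lambda-\lambda'$ and size at most $\|M\|$.

(iii) Let $\mathcal E$ be the algebra spanned by the polynomial eigenfunctions. If a polynomial $\tau$ satisfies $\mathcal K^*\tau=1$, then every polynomial lies in $\mathcal E[\tau]$.

*Proof.* (i) Take $|f|_*<\rho<\rho'<R_0$. On $[0,1]$, the map $v\mapsto E_v\xi$ is continuous for $\|\cdot\|_{\rho'}$. By (4), $a_v=Y_v(E_vg)$ is continuously differentiable in that norm, with derivative $\mathcal Ka_v$. The operator $\mathcal K$ is bounded from $\|\cdot\|_{\rho'}$ to $\|\cdot\|_\rho$, so $f(\mathcal Ka)=\lambda f(a)$ extends from finite tensors to $a_v$. Thus $\frac d{dv}f(a_v)=\lambda f(a_v)$.

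(ii) We have $M(\mathcal Ka)=(H+M(\xi))M(a)-M(a)H$.

(iii) This is the standard slice argument for derivations. Polynomials of bounded depth form a finite-dimensional space invariant under $\mathcal K^*$. It thus suffices to treat $f$ with $\mathcal N^{k+1}f=0$, where $\mathcal N=\mathcal K^*-\lambda$. Then $\mathcal N^kf\in\mathcal E$, and $\mathcal N^k$ annihilates $f-\tau^k\mathcal N^kf/k!$. Induct on $k$. ∎

**Lemma 3.** Let $f$ and $h$ be eigenfunctions, with $h$ a polynomial, whose eigenvalues have sum $\lambda\in2\pi i\mathbb Z\setminus\{0\}$. Then $\int_0^1f(G_u)\,dh(G_u)=0$.

*Proof.* For $v\in W$ and a functional $F$, put $(\partial_vF)(a)=F(av)$. Since $\mathcal K(av)=(\mathcal Ka)v+a\,(Av)$, we have $\partial_v\mathcal K^*=\mathcal K^*\partial_v+\partial_{Av}$.

Define $F$ by $F(1)=0$ and $\partial_vF=f\,\partial_vh$. Then $|F|_*\le|f|_*$, and $dG_u=G_u\,dZ_u$ gives $F(G_u)=\int_0^uf\,dh$. Moreover,
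$$\partial_v\mathcal K^*F=(\mathcal K^*f)\,\partial_vh+f\,\partial_v\mathcal K^*h=\lambda\,\partial_vF.$$
Hence $\mathcal K^*F-\lambda F$ is a constant $c$, and $F+c/\lambda$ is an eigenfunction with eigenvalue $\lambda$. By Lemma 2(i), it takes the same value at $1$ and at $G=\Phi1$. Thus $F(G)=0$. ∎

**Lemma 4.** Let $I$ be a real polynomial with $\mathcal K^*I=0$, and suppose that $I(G_u)$ is not constant. Then there are times $0<u_1<\dots<u_J<1$, with $J\ge1$, at which $I(G_u)$ takes a common non-zero value, and signs $\epsilon_j$, such that
$$\sum_j\epsilon_j\,f(G_{u_j})=0\qquad\text{for every winding }f.\tag{5}$$

*Proof.* The function $I_u=I(G_u)$ is Lipschitz and has period one. By the area formula, for almost every $y$ in its range, the level set $\{u\in[0,1]:I_u=y\}$ is finite, lies in $(0,1)$, and consists of points where $\dot I_u$ exists and is non-zero.

If $f$ is winding, so is $fI^k$. Lemma 3 and the area formula give, for all $k\ge0$,
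$$0=\int_0^1f(G_u)I_u^k\,dI_u=\int y^k\sum_{u:\,I_u=y}\operatorname{sgn}(\dot I_u)\,f(G_u)\,dy.$$
The inner sum is an integrable, compactly supported function of $y$, so it vanishes almost everywhere. The functions $u\mapsto f(G_u)$ form a separable subset of $C[0,1]$, so one null set serves for all $f$. Choose $y\neq0$ in the range and outside the exceptional sets. ∎

## D Jordan blocks

Assume the hypotheses of Theorem 3 and $R>0$. Since $\ell A=0$, we have $\ell(\xi^{(1)})=\ell B(X_T-X_0)$, and this number is unchanged by conjugation. Scale $\ell$ and $\ell'$ so that it equals one. Then $\tau(a)=\ell(a^{(1)})$ satisfies $\mathcal K^*\tau=1$, and so $\tau(G_{u+1})=\tau(G_u)+1$. As $\mathcal K$ is nilpotent on each truncation, $\mathcal E$ consists of the polynomials annihilated by $\mathcal K^*$.

**Lemma 5.** For every integer $k\ge1$, the function $e^{2\pi ik\tau}$ on $\mathcal S$ is a pointwise limit of winding eigenfunctions.

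*Proof.* With $\mathsf e_{ij}$ the $3\times3$ matrix units, let
$$H=\mathsf e_{13},\qquad N_1=\mathsf e_{21}+\mathsf e_{32},\qquad N_2=\mathsf e_{12}-\mathsf e_{23}.$$
Then $[H,N_1]=N_2$ and $[H,N_2]=0$. For small $s\in\mathbb C$, put $M_s(v)=s\,\ell(v)N_1+s^2\ell'(v)N_2$, so that $[sH,M_s(v)]=M_s(Av)$.

The matrix $sH+M_s(\xi)=s(H+N_1+O(s))$ is holomorphic in $s$. The cyclic permutation matrix $H+N_1$ has the simple eigenvalue $1$, with left eigenvector $(1,1,1)$. So there are a holomorphic eigenvalue $\lambda(s)=s+O(s^2)$ and a left eigenvector $\psi_s=(1,1,1)+O(s)$ whose first entry is one.

The first basis vector $x$ has $Hx=0$. By Lemma 2(ii), $f_s(a)=\psi_sM_s(a)x$ is an eigenfunction with eigenvalue $\lambda(s)$. For each $g\in\mathcal S$,
$$f_s(g)=1+s\,\tau(g)+O(s^2).$$
Conjugation by $\operatorname{diag}(1,|s|^{1/2},|s|)$ multiplies $N_1$ by $|s|^{1/2}$ and $N_2$ by $|s|^{-1/2}$. Hence $|f_s|_*=O(|s|^{3/2})$.

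For large $n$, solve $\lambda(s_n)=2\pi ik/n$, which gives $s_n=2\pi ik/n+O(n^{-2})$. The power $(f_{s_n})^n$ has size $O(n^{-1/2})$, so it is winding for large $n$. Its value at $g$ tends to $e^{2\pi ik\tau(g)}$. ∎

**Proposition 2.** If $Z$ is taut, then $G_u=Y_{\tau(G_u)}$ for all $u$, and $\xi\in W$.

*Proof.* Suppose that some element of $\mathcal E$ is not constant along $G_u$. Taking its real or imaginary part, Lemma 4 applies. By Lemma 5, (5) holds for $\phi\,e^{2\pi ik\tau}$ whenever $\phi\in\mathcal E$ and $k\ge1$.

These functions span an algebra with no common zero. It separates the points $G_{u_j}$. Otherwise two of them, $G_u$ and $G_{u'}$, agree on $\mathcal E$ and have $\tau(G_u)-\tau(G_{u'})=n\in\mathbb Z$. Then $G_u$ and $G_{u'+n}$ agree on $\mathcal E[\tau]$, so they are equal by Lemma 2(iii), contrary to tautness. The algebra therefore restricts to all functions on this finite set, which contradicts (5).

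So $\mathcal E$ is constant along $G_u$. The group-like series $G_u$ and $Y_{\tau(G_u)}=e^{\tau(G_u)\mathcal K}1$ then agree on $\mathcal E[\tau]$, and are equal. Write $\tau_u=\tau(G_u)$. Differentiating gives $\dot Z_u=\dot\tau_u\,E_{\tau_u}\xi$ almost everywhere. Since $\tau_u$ is not constant, $\xi\in W$. ∎

Theorem 3 follows from Lemma 1, Proposition 2 and Proposition 1(ii).

## E Rotations

Here $W=\mathbb C$ and $A$ is multiplication by $i\alpha$, with $\alpha/2\pi$ irrational. The complexification of $W$ has a basis of two letters with eigenvalues $\pm i\alpha$. Words in these letters diagonalise $\Lambda$. The eigenvalues of $\mathcal K^*$ on polynomials lie in $i\alpha\mathbb Z$.

Conjugating by the exponential of a homogeneous Lie element $p$ of depth $n$ adds $\Lambda p$ to $\xi^{(n)}$ and leaves lower depths unchanged. As $\Lambda$ is semisimple, doing so at each depth in turn gives a formal group-like series $P$ and a Lie series $\nu$ with
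$$\mathcal K(Pa)=P(\Lambda a+\nu a),\qquad\Lambda\nu=0.\tag{6}$$
We never use convergence of $P$ or $\nu$.

### E.1 A positive radius forces a circle

In this subsection $R>0$ and $Z$ is taut.

**Lemma 6.** The series $\nu$ is not zero.

*Proof.* Suppose that it is. The word coefficients of $P^{-1}a$ are then eigenfunctions, and they span the polynomials. So every polynomial is bounded along $(G_u)_{u\in\mathbb R}$.

Since $G_{u+1}\ne G_u$, for each $u$ some polynomial eigenfunction with non-zero eigenvalue is non-zero at $G_u$. By compactness, finitely many of them have no common zero for $u\in[0,1]$. After taking conjugates and powers, they share one eigenvalue $iq\alpha\neq0$.

Almost every complex linear combination $h$ of them has no zero along the path. Indeed, the bad coefficient vectors lie in a Lipschitz one-parameter family of subspaces of real codimension two, whose union is a null set.

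For $k\ge0$, the integral $\int_0^u|h|^{2k}\,\bar h\,dh$ is a polynomial evaluated at $G_u$, by the construction in Lemma 3. It is therefore bounded. It gains the same amount over each period, so it vanishes at $u=1$. Approximating $1/|h|^2$ uniformly by linear combinations of the $|h|^{2k}$ gives $\int_0^1dh/h=0$. Hence $h(G_1)=h(G_0)$, which contradicts $h(G_1)=e^{iq\alpha}h(G_0)$. ∎

Let $n$ be the lowest depth of $\nu$, and let $w=w_1\cdots w_n$ be a word whose coefficient $\nu^w$ is non-zero. The eigenvalues of its letters sum to zero. By (6), the polynomial $\tau(a)=(P^{-1}a)^w/\nu^w$ satisfies $\mathcal K^*\tau=1$.

**Lemma 7.** There are an integer $k\ge1$ and eigenfunctions $f_s$ with eigenvalue $is^k$, defined for small $s\in\mathbb C$, such that $f_0=1$. The Taylor coefficients of $f_s$ in $s$ are polynomials, and for each $g\in\mathcal S$ the Taylor series converges to $f_s(g)$.

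*Proof.* We develop along the word $w$ closed into a cycle. Index matrix units by $\mathbb Z/n$, and send a letter $l$ to $M(l)=\sum_{j:\,w_j=l}\mathsf e_{j-1,j}$. Let $H$ be diagonal, with $H_{j-1,j-1}-H_{jj}$ equal to the eigenvalue of $w_j$. This is consistent around the cycle, and $[H,M(v)]=M(Av)$. The matrix $M(\nu^{(n)})$ is diagonal with $(0,0)$ entry $\nu^w$, so it is not nilpotent.

Let $M_z(v)=zM(v)$. The matrix $K(z)=H+M_z(\xi)$ is holomorphic near $0$. By (6), it is conjugate over $\mathbb C[[z]]$ to $H+M_z(\nu)$, and $M_z(\nu)$ commutes with $H$.

Suppose that the characteristic polynomial of $K(z)$ did not depend on $z$. Then neither would its monic factors, and in particular the characteristic polynomial of $H+M_z(\nu)$ on each eigenspace of $H$. This would make $M_z(\nu)$ nilpotent, and with it the leading coefficient $M(\nu^{(n)})$. So $K(z)$ has a non-constant eigenvalue.

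After a substitution $z=s^b$, this eigenvalue is a holomorphic function $\lambda(s)$ (Kato, 1976, Chapter II, §1). Choose a left eigenvector over the field of meromorphic germs. Multiplying by a power of $s$ gives a holomorphic $\psi_s$ with $\psi_0\ne0$. Since $\psi_0H=\lambda(0)\psi_0$ and $H$ is diagonal, there is a vector $x$ with $Hx=\lambda(0)x$ and $\psi_0x=1$.

By Lemma 2(ii), $f_s(a)=\psi_sM_{s^b}(a)x$ is an eigenfunction with eigenvalue $\lambda(s)-\lambda(0)$. A holomorphic change of parameter turns this into $is^k$. Depth $j$ of $f_s$ is holomorphic with norm at most $C(C|s|)^j$, which gives the remaining claims. ∎

**Proposition 3.** The path $Z$ lies on a circle centred at $-c$, where $c=\xi^{(1)}/(i\alpha)$.

*Proof.* The polynomial $h(a)=a^{(1)}+c\,a^{(0)}$ has eigenvalue $i\alpha$, and $h(G_u)=Z_u+c$. Suppose that $I=h\bar h$ is not constant along the path, and apply Lemma 4. Write $g_j=G_{u_j}$ and $h(g_j)=e^{i\vartheta_j}h(g_1)$, with $\vartheta_1=0$.

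Winding eigenfunctions are invariant under $\Phi$, so (5) still holds if we shift each $u_j$ by an integer. We may thus assume that each $\vartheta_j$ is either zero or outside $\alpha\mathbb Z+2\pi\mathbb Z$. The points $g_j$ remain distinct by tautness.

Fix a polynomial eigenfunction $\phi$ with eigenvalue $iq_0\alpha$, and a small $\delta>0$. For $q\in\mathbb N$, let $t_q\in[0,2\pi)$ be congruent to $-(q_0+q)\alpha$. If $q$ is large and $0<t_q<\delta$, then $\phi\,h^qf_s$ is winding for $s=t_q^{1/k}$. For such $q$,
$$\sum_j\epsilon_j\,\phi(g_j)\,e^{iq\vartheta_j}f_{t_q^{1/k}}(g_j)=0.\tag{7}$$

For a continuous function $b$ on the circle, the Cesàro mean of $b(t_q)e^{iq\vartheta}$ equals the mean of $b$ if $\vartheta=0$, and equals zero if $\vartheta\notin\alpha\mathbb Z+2\pi\mathbb Z$. This is immediate for characters and follows in general by uniform approximation.

Multiply (7) by $\chi(t_q)$, where $\chi$ is continuous with compact support in $(0,\delta)$, and average over $q$. With $\Sigma(f)=\sum_{j:\,\vartheta_j=0}\epsilon_jf(g_j)$, we obtain
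$$\int\chi(t)\,\Sigma(\phi f_{t^{1/k}})\,dt=0.$$
As $\chi$ is arbitrary, the holomorphic function $s\mapsto\Sigma(\phi f_s)$ vanishes on an interval, and hence identically. By linearity, $\Sigma(\phi f_s)=0$ as a formal power series for every $\phi\in\mathcal E[[s]]$.

The formal series $\phi_s=f_s\exp(-is^k\tau)$ has polynomial coefficients and constant term $1$, and is annihilated by $\mathcal K^*$. It is therefore a unit of $\mathcal E[[s]]$. Replacing $\phi$ by $\phi\,\phi_s^{-1}$ gives $\Sigma(\phi\exp(is^k\tau))=0$ for all $\phi\in\mathcal E$.

Thus $\Sigma$ annihilates $\mathcal E[\tau]$, which contains every polynomial by Lemma 2(iii). This is impossible, since $\Sigma$ is a non-empty signed sum of evaluations at distinct points. ∎

### E.2 Proof of Theorem 2

Let $R>0$. By Lemma 1, we may assume that the pair is the line $(1,1)$ or admits a taut path. In the second case, Proposition 3 shows that $Z+c$ runs along a circle about $0$, from $c\neq0$ to $e^{i\alpha}c$. Its total angle is $\beta=\alpha+2\pi k$ for some integer $k$.

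The signature of a path that starts at $c$ and stays on this circle depends only on its total angle. So $G$ is the signature of $u\mapsto ce^{i\beta u}$, whose velocity is $e^{i\alpha u}\cdot i\beta c\,e^{2\pi iku}$. The pair is a line if $k=0$ and a tone otherwise. It remains to show that a tone has $0<R<\infty$.

Let $\Lambda_0=\Lambda/\alpha$, let $v=ic\in W$, and put $\mathcal Ja=\Lambda_0a+va$. Since $e^{2\pi\Lambda_0}$ is the identity, $e^{\beta\mathcal J}=\Phi$. As in (6), write $\mathcal J(Pa)=P(\Lambda_0a+\nu a)$ with $\Lambda_0\nu=0$.

The semisimple part of $\mathcal J$ is $\mathcal J_0a=P\Lambda_0(P^{-1}a)=\Lambda_0a+\zeta a$, where $\zeta=\mathcal J_01$. It commutes with $\mathcal J$, and $e^{2\pi\mathcal J_0}$ is the identity. So $\beta\mathcal J-2\pi k\mathcal J_0$ also exponentiates to $\Phi$. This operator is $\Lambda$ plus a left multiplication, and uniqueness of the logarithm gives
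$$\xi=\beta v-2\pi k\,\zeta.$$

*The radius is positive.* On each truncation,
$$\zeta=\sum_{q\in\mathbb Z}\frac{iq}{2\pi i}\oint_{|z-iq|=1/2}(z-\mathcal J)^{-1}1\,dz.$$
Depth $n$ of the integrand is a product of $n+1$ resolvents of $\Lambda_0$ and $n$ multiplications by $v$. Its Hilbert–Schmidt norm on these circles is at most $2(2|c|)^n$, and its poles have $|q|\le n$. Hence $\zeta^{(n)}$ has Hilbert–Schmidt norm at most $n(n+1)(2|c|)^n$. The projective norm is larger by at most an exponential factor, so $R>0$.

*The radius is finite.* For $x\in W$, take
$$H=\begin{pmatrix}i/2&0\\0&-i/2\end{pmatrix},\qquad M_z(x)=z\begin{pmatrix}0&x\\\bar x&0\end{pmatrix},$$
so that $M_z(\Lambda_0a)=[H,M_z(a)]$. The matrix $H+M_z(v)$ is traceless, with square $-\frac14(1-4|c|^2z^2)$ times the identity. Its formal conjugate $H+M_z(\nu)$ is diagonal, and so equals $(1-4|c|^2z^2)^{1/2}H$. Hence
$$H+M_z(\zeta)=M_z(P)\,H\,M_z(P)^{-1}=(1-4|c|^2z^2)^{-1/2}\,(H+M_z(v)).$$
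This is not entire, so $R<\infty$. ∎

## F Sampled paths

*Proof of Corollary 2.* Parametrise $X$ by its clock, normalised to $[0,1]$. Then $G$ is the signature of $\int_0^ue^{vA}B\dot X_v\,dv$. Let $x_u=\ell B\dot X_u$, extended with period one. It is a non-constant step function without zeros. Suppose that $R>0$. By Proposition 1(iii), the radius remains positive in every quotient.

If $\ell$ is rotating, pass to the quotient $\ell\colon W\to\mathbb C$. There $\dot Z_u=e^{i\alpha u}x_u$, so $Z$ consists of circular arcs with a common sense of rotation. Two consecutive arcs either lie on different circles or continue along the same one. Thus $Z$ is locally injective, and hence taut. By Proposition 3, all the arcs have centre $-c$, so $Z_u+c=e^{i\alpha u}x_u/(i\alpha)$. Continuity of $Z$ makes $x$ constant, a contradiction.

If $\ell$ is sheared, pass to the quotient $(\ell,\ell')\colon W\to\mathbb R^2$, whose generator is nilpotent. There $\dot Z_u=(x_u,\;x_u'+ux_u)$, where $x'=\ell'B\dot X$ is also extended periodically. Each piece is the graph of a quadratic in the first coordinate, with second derivative $1/x_u$. Two consecutive pieces either lie on different parabolas or have the same horizontal velocity. So $Z$ is again taut. By Proposition 2, it lies on the single parabola $v\mapsto Y_v^{(1)}$, which makes $x$ constant, a contradiction. ∎

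*Proof of Theorem 1(iii).* There is a rotating or sheared mode $\ell$, and $\ell B\ne0$ by controllability. The increments that fail the hypotheses of Corollary 2 lie in finitely many proper linear subspaces. ∎

*Proof of finiteness in Theorem 1(ii).* Take a real $\ell\neq0$ with $\ell A=0$, and put $\tau(a)=\ell(a^{(1)})$. The paths below have $\ell(\xi^{(1)})=1$. Suppose that $R=\infty$. Then, for every $\lambda\in\mathbb C$, Lemma 2(ii) with $M=\lambda\ell$ and $H=0$ shows that $e^{\lambda\tau}$ is an eigenfunction with eigenvalue $\lambda$.

If $A\ne0$, there is a left eigenvector $\ell_1$ whose eigenvalue $\sigma$ has positive real part. By controllability, some $x$ has $\ell Bx=2$ and $\ell_1Bx\neq0$. Let $X$ have velocity $x$ on $[0,\frac12]$ and rest afterwards. The polynomial $h(a)=\ell_1(a^{(1)})+\ell_1(\xi^{(1)})a^{(0)}/\sigma$ has eigenvalue $\sigma$, and
$$\int_0^1e^{(2\pi i-\sigma)\tau}\,dh=\ell_1Bx\;\frac{e^{-\sigma/2}-1}{4\pi i-\sigma}\neq0.$$
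This contradicts Lemma 3.

If $A=0$, then $B$ is onto. Let $\ell$ be the first coordinate, and let $BX$ have velocity $e_1+e_2$ on $[0,\frac12]$ and $e_1-e_2$ afterwards. The second coordinate $h$ has eigenvalue zero, and $\int_0^1e^{2\pi i\tau}dh=2i/\pi\ne0$. This again contradicts Lemma 3. ∎
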